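\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eo}{\epsilon_{\mathrm{out}}}
\newcommand{\ei}{\epsilon^{\mathrm{I}}_{\mathrm{out}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{The Cost of an Oblivious Source in\\ Unicast Composite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a relay network whose state $\theta=(\theta_r,\theta_d)$ is drawn once, with $\theta_r$ revealed to the relays, $\theta$ to the destination and nothing to the source. The relays can adapt their strategy, but the source cannot adapt to their choice. We ask how much rate this costs, over all codes, relative to a source that is also told $\theta_r$ and sends $R$ nats per symbol. The source has one antenna and Gaussian outgoing links. Suppose that no relay signal interferes with these links, and that at most $L$ nodes ever hear the source too weakly to decode it alone. Then, for any memoryless network behind the first hop, the informed outage probability can be matched at every rate below $R-\ln\max\{2,LR\}$. One layered codebook serves all such networks. For $L=1$ we find the worst-case loss exactly at every $R$. It equals $\ln R-o(1)$ for large $R$, and the matching examples have a discrete second hop. If relay signals do interfere, the loss can be linear in the number $N$ of relays. For every $N$ divisible by $24$, a Gaussian network with only two states forces a loss of at least $N/200-3$ nats.
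\end{abstract}

\section{Introduction}
Relaying schemes differ in how much they require the source to know. Partial decode-and-forward \cite{CEG} and distributed decode-and-forward \cite{DDF} fit the source code to the channel. Quantize-map-and-forward \cite{ADT} and noisy network coding (NNC) \cite{NNC} do not, and still come within $O(N)$ of the cutset bound in any Gaussian network with $N$ single-antenna relays. The gap is $O(\log N)$ for the diamond network \cite{CO,SWF} and is also reduced for some layered networks \cite{KOE}. In general, however, capacity itself can be $\Omega(N)$ below the cutset bound \cite{CourtadeOzgur,WO}.

This difference matters when the channel is random. Behboodi and Piantanida \cite{BP,BP2} studied composite networks in which the relays measure a part $\theta_r$ of the state and select their coding strategy accordingly (see also \cite{HK}). Their source does not learn the selection, so it superimposes its codeword on those of all relays that might decode. One may ask what the source loses by not being told, when both systems use their best codes. For general Gaussian networks, the only answer we know of is the $O(N)$ bound that follows from \cite{ADT,NNC}. Comparison with the cutset bound cannot improve its order. Nor do \cite{CourtadeOzgur,WO} show that any loss occurs, since their converse applies to an informed source too.

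In this paper, we compare the two systems directly, without evaluating either. The source has one antenna and Gaussian outgoing links. When these links are free of interference from the relays, we show that at equal outage probability the loss is at most logarithmic in the rate and in the number of neighbours of the source. The size and the channel law of the remaining network play no role. With one weak neighbour, our bound is the exact worst case over this class of networks. When interference is allowed, we construct Gaussian networks in which one bit of state information at the source is worth $\Omega(N)$ nats per symbol. The order of the NNC guarantee is therefore optimal in the general Gaussian model.

Our source uses superposition coding \cite{Cover} as in the broadcast approach \cite{SS}. The loss of that approach on a single link is studied in \cite{BWW,YLST}, and \cite{YLST} obtains a logarithm of the number of states for the expected rate. Comparing networks by emulating channel outputs is the idea of network equivalence \cite{KEM}, where the emulating encoder knows the channel and the code. The new step here is to carry out the emulation at the receivers alone. The converses use Bergmans' argument \cite{Bergmans}, a technique of Liu and \"Ozg\"ur \cite{LO}, and Courtade's strong entropy power inequality \cite{Courtade}.

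Section II gives the definitions and Section III the main results. The logarithmic bound is proved in Section IV and its converse in Section V. Section VI treats Gaussian networks with interference.

\section{Problem Definition}
We use the composite model of \cite{BP}. A memoryless network has a source that only transmits, a destination that only receives, and $N$ full-duplex relays. Its law is indexed by $\theta=(\theta_r,\theta_d)\in\Theta$, drawn from $\mathbb{P}_\theta$ and fixed during the transmission. Source codewords $x\in\mathbb{C}^n$ satisfy $\|x\|^2\le n$. A relay may have an additive cost constraint, such as a power constraint. It must then hold for every received sequence, and some input symbol has zero cost. All spaces are standard Borel and all maps measurable. Rates are in nats.

\begin{definition}[codes and outage]
An \emph{oblivious} code of length $n$ for a message $W$, uniform on $M_n$ values, consists of:
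\begin{itemize}
\item an encoder $\varphi$ that does not depend on $\theta$,
\item strictly causal relay functions that may depend on $\theta_r$,
\item a decoder that may depend on $\theta$.
\end{itemize}
In an \emph{informed} code the encoder $\varphi_{\theta_r}$ may depend on $\theta_r$. Let $e_n(\theta)$ be the error probability in state $\theta$. A sequence of codes has rate $r$ if $\liminf\frac1n\ln M_n\ge r$. It \emph{serves} a set $\mc{G}\subseteq\Theta$ if $\E[e_n(\theta)\mathbf{1}_{\mc{G}}(\theta)]\to0$.

The outage probability $\eo(r)$ is the infimum of $\mathbb{P}_\theta(\mc{G}^c)$ over the sets served by oblivious codes of rate $r$. The same infimum for informed codes is $\ei(r)$. Finally, $\bar\epsilon(r)$ is the infimum of $\limsup\E[e_n(\theta)]$ over oblivious codes of rate $r$.
\end{definition}

Clearly $\bar\epsilon(r)\le\eo(r)$. We reveal only $\theta_r$ to the informed source because it could otherwise help the relays by passing them information about $\theta_d$.

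\begin{definition}[isolated first hop]
Number the relays $1,\dots,N$ and give the destination the index $0$. The first hop is \emph{isolated} if receiver $j$ observes a pair $(Z_j,Z_j')$, where
\begin{equation}
Z_j=h_jX+\zeta_j,\qquad j=0,\dots,N,
\end{equation}
and $(Z_0',\dots,Z_N')$ is the output of an arbitrary memoryless channel, indexed by $\theta$, whose only inputs are those of the relays. The noises $\zeta_j$ are independent $\mc{CN}(0,1)$ variables, independent of the noise of that channel. The gains $h_1,\dots,h_N$ are determined by $\theta_r$, and $h_0$ by $\theta$. We write $s_j=|h_j|^2$.
\end{definition}

This class contains all layered single-antenna Gaussian networks, of any depth, and all single-antenna Gaussian networks in which the source has its own band.

Throughout, $\zeta$ with any decoration denotes independent complex Gaussian noise, of unit variance per symbol unless stated otherwise. In the proofs $X$ is the whole source codeword. We write $O_t=\sqrt t\,X+\zeta$ for an observation at signal-to-noise ratio (SNR) $t$ with fresh noise, and
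\[
F(t)=\tfrac1n I(X;O_t)\le\ln(1+t).
\]
Several such observations have a sufficient statistic of the same form, whose SNR is the sum of theirs. For any $U$ such that the fresh noise is independent of $(X,U)$, we have $I(X;O_t|U)=nF(t)-I(U;O_t)$. Moreover,
\begin{equation}
t\longmapsto\frac{e^{I(X;O_t|U)/n}-1}{t}\quad\text{is nonincreasing.}
\label{epi}
\end{equation}
This is the conditional entropy power inequality \cite{Bergmans,EGK}, because $O_t/\sqrt t$ has conditional entropy power $e^{I(X;O_t|U)/n}/t$.

\section{Composite Networks with an Oblivious Source}
Fix the rate $R>0$ of the informed system and assume that the first hop is isolated. Call receiver $j$ \emph{weak} in state $\theta$ if $0<s_j<e^R-1$. Let $L\ge1$ be an upper bound on the number of weak receivers in any one state, where the destination is counted in every state if it is weak in some state. Let $J\le\infty$ be the number of pairs $(\theta,j)$ such that $j$ is weak in $\theta$. One can always take $L=N+1$, and $J\le(N+1)|\Theta|$.

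Define $\Delta_L(R)$ as the solution $\Delta\in(0,R)$ of
\begin{equation}
e^{\Delta}=L\ln\frac{e^R-1}{e^{\Delta}-1}.
\label{delta}
\end{equation}
It exists and is unique, since the right side decreases from $\infty$ to $0$. If $e^\Delta\ge2$, the right side is less than $LR$. Hence
\begin{equation}
\Delta_L(R)\le\ln\max\{2,LR\}.
\end{equation}
For fixed $L$, \eqref{delta} also gives $\Delta_L(R)=\ln(LR)-o(1)$ as $R\to\infty$, and $\Delta_L(R)/R\to e^{-1/L}$ as $R\to0$.

\begin{theorem}[logarithmic loss]\label{thm1}
For every composite network with an isolated first hop, and every rate
\[
0<r<R-\min\{\Delta_L(R),\,\ln(J+1)\},
\]
we have $\bar\epsilon(r)\le\eo(r)\le\ei(R)$. If $r<R-\Delta_L(R)$, the source encoder can be chosen to depend only on $r$, $R$, $L$ and the block length.
\end{theorem}

The informed code may use any technique, such as coherent transmission, lattices or interference neutralization. The relays reproduce its effect from one fixed source codebook. For layered Gaussian networks, the bound does not depend on the depth, and it improves the order of the $O(N)$ bound unless $R$ is exponential in $N$. For the Gaussian diamond network, the bounds of \cite{CO,SWF} have the advantage of not depending on $R$.

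Both terms of the minimum are sharp in the following sense.

\begin{theorem}[converse]\label{thm2}
In each of the cases below there is a two-relay network, with an isolated first hop, a discrete second hop, and finitely many equiprobable states known to both relays, such that
\[
\ei(R)=0\quad\text{and}\quad\bar\epsilon(R-\Delta)>0 .
\]
\begin{enumerate}[(a)]
\item $R>0$ and $0<\Delta<\Delta_1(R)$. The network has $L=1$.
\item $K\ge2$ is an integer, $0<\Delta<\ln K$, and $R$ is large enough. The network has $K$ states and $J\le K-1$.
\end{enumerate}
\end{theorem}

Thus, among networks with an isolated first hop and $L=1$, the worst-case loss is exactly $\Delta_1(R)$. In that class the fraction of the informed rate that can be guaranteed tends to $1-1/e$ as $R\to0$. For each fixed $L$ the worst-case loss is $\ln R+O(1)$ as $R\to\infty$. We do not know whether the additional term $\ln L$ is needed. We also do not determine the worst case when all later hops are required to be Gaussian.

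Now let the relays receive the source and each other in the same band, as in the Gaussian example of \cite{BP}. Theorem~\ref{thm1} bounds the loss with two states by $\ln(2N+3)$ when the first hop is isolated. Without isolation, no sublinear bound holds.

\begin{theorem}[linear loss under interference]\label{thm3}
Let $N$ be a positive multiple of $24$ and $R=\frac N4\ln100-1$. There is a single-antenna Gaussian network with $N$ relays and two equiprobable states such that
\[
\ei(R)=0\quad\text{and}\quad\bar\epsilon\big(R-\tfrac{N}{200}+3\big)>0 .
\]
The states differ only in the gains leaving the source, and are known to all relays and to the destination.
\end{theorem}

Together with \cite{ADT,NNC}, this shows that the worst-case loss over single-antenna Gaussian networks with finitely many states is of order $N$. We have not optimized the constant.

\section{Proof of Theorem \ref{thm1}}
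The source sends its message in layers, and each receiver decodes as many as it can. The receiver then discards its first-hop observation and replaces it by an artificial one, computed from the decoded layers. The artificial observations have exactly the joint law that the informed code would produce. The difficulty is to keep distinct messages distinguishable. For this we use a standard information-spectrum bound.

\begin{lemma}\label{lem1}
Let $W$ be uniform on $M$ values and $X$ a function of $W$ with $\|X\|^2\le n$. Let $A$ consist of observations of $X$ in independent Gaussian noises, with total SNR at most $S$. For $\gamma>0$,
\[
\Pr\Big\{P_{W|A}(W|A)>\frac{(1+S)^ne^{2n\gamma}}{M}\Big\}\le e^{-n\gamma}+\frac1{n\gamma^2}.
\]
\end{lemma}
\begin{IEEEproof}
We may take $A=\sqrt S X+\zeta$. Then $MP_{W|A}(W|A)=p(A|W)/p(A)$. Let $q$ be the density of $\mc{CN}(0,(1+S)I_n)$. By Markov's inequality, $q(A)/p(A)>e^{n\gamma}$ has probability at most $e^{-n\gamma}$. Given $W$, the variable
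\[
\ln\frac{p(A|W)}{q(A)}-n\ln(1+S)=\frac{\|A\|^2}{1+S}-\|\zeta\|^2
\]
has mean at most $0$ and variance at most $n(2S+S^2)/(1+S)^2\le n$. Chebyshev's inequality completes the proof.
\end{IEEEproof}

\vspace{1mm}\noindent\textit{Choice of thresholds:}
Choose $\Delta$ with
\[
\min\{\Delta_L(R),\ln(J+1)\}<\Delta<R-r,
\]
and put $s^*=e^R-1$. With $\sup\emptyset=0$, define
\begin{align*}
d(t)&=\sup\{s_0(\theta):\theta\in\Theta,\ s_0(\theta)<t\},\\
\Sigma_{\theta_r}(t)&=d(t)+\sum_{j\ge1:\ s_j<t}s_j .
\end{align*}
We claim that there is a nondecreasing $\tau:(0,s^*)\to(0,s^*]$ such that, for all $\theta_r$ and $y$,
\begin{equation}
\Sigma_{\theta_r}(\tau(y))\le y,\qquad\int_{e^\Delta-1}^{s^*}\frac{dy}{\tau(y)}<e^\Delta .
\label{tau}
\end{equation}
If $\Delta>\Delta_L(R)$, take $\tau(y)=y/L$. The first condition holds because $\Sigma_{\theta_r}(t)\le Lt$ for $t\le s^*$, and the second follows from \eqref{delta}. When $r<R-\Delta_L(R)$ we always use this case, with $\Delta$ chosen from $r,R,L$ alone.

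Otherwise $\Delta>\ln(J+1)$. List the SNRs of the $J$ weak pairs as $\sigma_1\le\dots\le\sigma_J$, with partial sums $S_0=0,S_1,\dots,S_J$. Take $\tau(y)=\sigma_i$ for $S_{i-1}\le y<S_i$, and $\tau(y)=s^*$ for $y\ge S_J$. Then $\Sigma_{\theta_r}(\sigma_i)\le S_{i-1}$ and $\Sigma_{\theta_r}(s^*)\le S_J$. Each of the $J+1$ pieces contributes at most $1$ to the integral. This proves the claim.

For a large integer $K$, let $\delta=(R-\Delta)/K<\Delta/2$ and
\[
y_k=e^{\Delta+(k-2)\delta}-1\in(0,s^*),\qquad 0\le k\le K.
\]
Put $t_k=\tau(y_k)$ for $1\le k\le K$, $t_0=0$ and $t_{K+1}=\infty$. Receiver $j$ has \emph{level} $k$ if $t_k\le s_j<t_{k+1}$. Since $\tau$ is nondecreasing,
\begin{equation}
\sum_{k=1}^K\frac{e^{k\delta}-e^{(k-1)\delta}}{t_k}\le e^{2\delta-\Delta}\int_{y_0}^{y_K}\frac{dy}{\tau(y)}<1,
\label{power}
\end{equation}
where the last inequality holds for large $K$ by \eqref{tau}. Fix such a $K$. Also fix a sequence of informed codes of rate $R$, with $M_n$ messages and error probabilities $e_n(\theta)$, that serves a set $\mc{G}$. It suffices to serve $\mc{G}$ with oblivious codes of rate $r$.

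\vspace{1mm}\noindent\textit{Code generation:}
\begin{enumerate}[(i)]
\item Let $P_{K+1}=0$ and $P_k+1/t_k=e^\delta(P_{k+1}+1/t_k)$. Then $P_1$ is the left side of \eqref{power}. Give layer $k$ of a Gaussian superposition code the power $P_k-P_{k+1}$. At SNR $t_k$, with earlier layers removed and later ones treated as noise, this layer supports the rate $\delta$. As $P_1<1$, all powers can be scaled up slightly to leave a strict margin. By \cite{Cover,EGK}, there is a code of unit power for messages $m=(m_1,\dots,m_K)$, $1\le m_k\le\lfloor e^{n\delta}\rfloor$, from which a receiver at SNR $t_k$ decodes $m^k=(m_1,\dots,m_k)$ with error probability at most $\lambda_n\to0$. By degradedness, the same bound holds at every larger SNR. This is the source codebook.

\item For each $\theta_r$, consider the following reference experiment. Draw an informed message $W$, let $X=\varphi_{\theta_r}(W)$, and generate
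\begin{align*}
\tilde Z_j&=h_jX+\tilde\zeta_j, && 1\le j\le N,\\
D_k&=\sqrt{d(t_{k+1})-d(t_k)}\,X+\zeta_k', && 0\le k<K.
\end{align*}
For $k<K$, let $A_k$ consist of $D_k$ and the $\tilde Z_j$ of the relays of level $k$. Let $A_K$ consist of $W$ and the $\tilde Z_j$ of the relays of level $K$. For $k<K$, the total SNR of $A^k=(A_0,\dots,A_k)$ is
\begin{equation}
\Sigma_{\theta_r}(t_{k+1})\le y_{k+1}.
\label{pooled}
\end{equation}

\item For each $\theta_r$, label the tree of prefixes $m^k$ at random. Draw the root label from the law of $A_0$. Draw the label of each prefix $m^k$ from $P_{A_k|A^{k-1}}$, evaluated at the labels of its ancestors, using independent randomness at each node. Write $W(m)$ for the informed message in the label of the leaf $m$. The relays and the destination store the tree. The source does not use it.
\end{enumerate}

\vspace{1mm}\noindent\textit{Encoding part:}
\begin{enumerate}[(i)]
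\item Fix $B$ with $(R-\Delta)B/(B+1)>r$, and use $B+1$ blocks of length $n$. In each of the first $B$ blocks the source sends a new message with the layered code. It is silent in the last block.
\item The relays send zero-cost symbols in block $1$. Let $m$ be the message of block $b$. After that block, a relay $j$ of level $k$ decodes $m^k$ and reads $\tilde Z_j$ from the label of $m^k$.
\item In block $b+1$ the relay applies its informed relay functions to $\tilde Z_j$ and to the symbols $Z_j'$ that it actually receives in that block. Its cost constraint is therefore met.
\end{enumerate}

\vspace{1mm}\noindent\textit{Decoding part:}
\begin{enumerate}[(i)]
\item The destination, of level $k$, decodes $m^k$ from block $b$. If $k=K$ it is done.
\item Otherwise it reads $D_0,\dots,D_k$ from the tree. Their total SNR is $d(t_{k+1})\ge s_0$. By combining them, scaling and adding independent noise, it forms $\tilde Z_0$, which in the reference experiment equals $h_0X$ plus independent unit noise.
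\item It applies the informed decoder to $\tilde Z_0$ and to the symbols $Z_0'$ of block $b+1$, obtaining $\hat W$. It outputs the leaf $m'$ with $W(m')=\hat W$ if there is exactly one.
\end{enumerate}

\vspace{1mm}\noindent\textit{Error analysis:}
Except with probability $B(N+1)\lambda_n$, the system coincides with an ideal one in which all prefixes are decoded correctly. Consider one message $m$ in the ideal system. The labels on its path have the law of the reference experiment. The remaining channel is memoryless and does not depend on the source input. Hence the informed code is run with exactly its own statistics, and $\Pr\{\hat W\ne W(m)\}=e_n(\theta)$.

It remains to bound the probability that $W(m')=W(m)$ for some $m'\ne m$. Condition on the labels along the path of $m$. For $0\le k<K$, at most $e^{n(K-k)\delta}$ leaves $m'$ have $m^k$ as their longest common prefix with $m$. For each of them, $W(m')$ has the law $P_{W|A^k}(\cdot|A^k)$. For large $n$ we have $M_n\ge e^{n(R-\delta/4)}$. Apply Lemma~\ref{lem1} with $\gamma=\delta/8$ and use \eqref{pooled}. With probability $1-o(1)$, uniformly in $\theta_r$, we get for all $k<K$
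\begin{align*}
P_{W|A^k}(W(m)|A^k)&\le e^{n[\Delta+(k-1)\delta-R+\delta/2]}\\
&=e^{-n(K-k)\delta}\,e^{-n\delta/2}.
\end{align*}
So a collision has probability at most $Ke^{-n\delta/2}+o(1)$.

Averaged over the random choices, the error probability in state $\theta$ is thus at most $Be_n(\theta)+o(1)$, uniformly in $\theta$. The trees and the noise added by the destination can be generated measurably from one random seed that is independent of $\theta$. Integrate over $\mc{G}$, and for each $n$ fix a seed that is at least as good as the average. The resulting deterministic codes serve $\mc{G}$ at a rate above $r$. Other block lengths are obtained by padding. This proves Theorem~\ref{thm1}.

\section{Proof of Theorem \ref{thm2}}
We use a second hop that passes a symbol only when the two relays agree on it. As with G\'acs--K\"orner common information \cite{GK}, agreement forces the weaker relay to decode part of the message. The next lemma makes this quantitative. It adapts the proof of \cite[Lemma 4]{LO} to a variable that need not be generated from a single observation.

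\begin{lemma}\label{lem2}
Let $Z=\sqrt sX+\zeta$ with $s>0$, and let $Q$ be a finite-valued variable that may depend on both $X$ and $\zeta$. For $t>s$,
\[
H(Q|O_t)\le\frac{t}{t-s}\big[H(Q|Z)+H(Q|X)\big].
\]
\end{lemma}
\begin{IEEEproof}
Let $f_q(z)=\Pr\{Q=q|Z=z\}$ and $\bar f_q(x)=\E[f_q(Z)|X=x]$. Then
\[
\bar f_q(x)\ge P_{Q|X}(q|x)\,\E[f_q(Z)|X=x,Q=q].
\]
By Jensen's inequality, $\E[-\ln\bar f_Q(X)]\le H(Q|X)+H(Q|Z)$.

Put $\rho=\sqrt{s/t}$ and $g_q(o)=\E f_q(\rho o+\sqrt{1-\rho^2}\,\zeta')$, which is a probability distribution in $q$. Borell's reverse hypercontractive inequality \cite{Borell}, in the form of \cite[Sec. III-C]{LO}, states that for $0\le f\le1$
\[
\E_\zeta\ln\E_{\zeta'}f\big(\rho\zeta+\sqrt{1-\rho^2}\,\zeta'\big)\ge\frac{\ln\E f(\zeta)}{1-\rho^2}.
\]
Apply it to $f=f_q(\sqrt s\,x+\cdot)$ and average over $(X,Q)$. This gives
\[
H(Q|O_t)\le\E[-\ln g_Q(O_t)]\le\frac{\E[-\ln\bar f_Q(X)]}{1-\rho^2},
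\]
as required.
\end{IEEEproof}

\vspace{1mm}\noindent\textit{Choice of parameters:}
For an integer $K$, put $c_k=kR/K$ and $v_k=\max\{c_k-\Delta,0\}$ for $0\le k\le K$, and
\[
\Phi=\sum_{k=1}^K\frac{e^{v_k}-e^{v_{k-1}}}{e^{c_k}-1}.
\]
As $K\to\infty$,
\[
\Phi\to\int_\Delta^R\frac{e^{x-\Delta}}{e^x-1}\,dx=e^{-\Delta}\ln\frac{e^R-1}{e^\Delta-1},
\]
which exceeds $1$ in case (a). As $R\to\infty$ with $K$ and $\Delta$ fixed, $\Phi\to Ke^{-\Delta}$, which exceeds $1$ in case (b). In both cases we may therefore assume that $\Phi>a^2$ for some $a>1$. Let $\beta\in(0,1)$ be small and put $\eta=3a\beta/(a-1)$.

\vspace{1mm}\noindent\textit{The network:}
In state $k\in\{1,\dots,K\}$ we set $s_0=0$, $s_1=a(e^{c_k}-1)$ and $s_2=\Gamma$, where $\Gamma\ge a(e^R-1)$ is large. The relays hear only the source. Only relay $1$ can be weak, and it is not weak in state $K$. So $L=1$ and $J\le K-1$.

Relay $1$ sends $X_1\in\mc{A}_k$ and relay $2$ sends $(X_2,X_2')\in\mc{A}_k\times\mc{B}_k$, where
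\[
|\mc{A}_k|=\lceil e^{c_k/\beta}\rceil+1,\qquad|\mc{B}_k|=\lceil e^{(R-c_k)/\beta}\rceil+1 .
\]
(To have fixed alphabets, take the largest ones and let the channel reduce its inputs modulo these sizes.) With probability $1-\beta$, independently of everything else, the output $Y$ is an erasure. Otherwise $Y=(X_1,X_2')$ if $X_1=X_2$, and $Y=(*,X_2')$ if $X_1\ne X_2$.

\vspace{1mm}\noindent\textit{Informed source:}
Split the message into a common part of rate $c_k$ and a private part of rate $R-c_k$. Superimpose the private part with a power so small that relay $1$ still decodes the common part. For large $\Gamma$, relay $2$ decodes both. In the next block the relays send the same erasure codeword for the common part, and relay $2$ sends one for the private part through $X_2'$. This works because $\beta\ln|\mc{A}_k|>c_k$ and $\beta\ln|\mc{B}_k|>R-c_k$. All rate conditions are strict, so the block of delay can be absorbed. Hence $\ei(R)=0$.

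\vspace{1mm}\noindent\textit{Oblivious source:}
Suppose that $\bar\epsilon(R-\Delta)=0$. By Fano's inequality, some oblivious code has $I(W;Y^n)\ge n(R-\Delta-\beta)$ in every state. The law of $X$, and hence $F$, is the same in all states.

Fix a state $k$. Let $E$ be the erasure pattern, and $Q$ the sequence of first components of the unerased outputs. Let $Z_1,Z_2$ be the sequences received by the relays. Then $E$ is independent of $(W,Z_1,Z_2)$. Given $E$, the second components have entropy at most $n\beta\ln|\mc{B}_k|\le n(R-c_k+\beta\ln3)$. Therefore
\begin{equation}
H(Q|E)\ge n(c_k-\Delta-3\beta).
\label{HQ}
\end{equation}
Given $E$ and either $Z_j$, one bit per unerased symbol determines $Q$. So $H(Q|Z_j,E)\le n\beta$ for $j=1,2$. We now use the elementary inequality $H(Q)\le H(Q|Z_1)+H(Q|Z_2)+I(Z_1;Z_2)$, conditionally on $(X,E)$. Since $Z_1$ and $Z_2$ are then independent, it gives $H(Q|X,E)\le2n\beta$.

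Let $t_k=a^2(e^{c_k}-1)$. Lemma~\ref{lem2}, applied for each value of $E$, yields $H(Q|O_{t_k},E)\le n\eta$. Put $U=(Q,E)$ and $u_k=I(U;O_{t_k})/n$. We have $I(U;O_t)=H(Q|E)-H(Q|O_t,E)$. Using \eqref{HQ}, $3\beta\le\eta$ and $u_k\ge0$, we obtain
\begin{equation}
u_k\ge v_k-2\eta,\qquad I(U;O_t)\le n(u_k+\eta)\ \text{ for all }t.
\label{uk}
\end{equation}
For $k<K$, \eqref{epi} and \eqref{uk} give
\[
\frac{e^{F(t_{k+1})-u_k-\eta}-1}{t_{k+1}}\le\frac{e^{F(t_k)-u_k}-1}{t_k}.
\]
Write $g_k=e^{F(t_k)}/t_k\le1+1/t_1$. Multiplying by $e^{u_k}$ and using $e^{-\eta}\ge1-\eta$, we get
\[
e^{u_k}\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)\le g_k-g_{k+1}+\eta\Big(1+\frac1{t_1}\Big).
\]
Also $e^{u_K}/t_K\le g_K$ by data processing. Summing over the states, with $1/t_{K+1}=0$,
\[
\sum_{k=1}^Ke^{u_k}\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)\le(1+K\eta)\Big(1+\frac1{t_1}\Big).
\]
By \eqref{uk} and summation by parts, the left side is at least $e^{-2\eta}(\Phi/a^2+1/t_1)$. The quantities $K$, $a$, $t_1$ and $\Phi$ do not depend on $\beta$, and $\Phi>a^2$. For small enough $\beta$ this is a contradiction, which proves Theorem~\ref{thm2}.

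\section{Gaussian Networks with Interference}
We now prove Theorem~\ref{thm3}. In one state the source must nearly fill a single link, which makes its signal resemble noise at lower SNRs. In the other state the same signal jams many parallel routes.

Let $N=24m$ and $C=\ln100$, so that $R=6mC-1$. All nodes have unit power. The relays form $6m$ disjoint chains of four. For each $j=1,\dots,m$, six chains have the parameter $b=b_j=(3/2)^j$. In state $1$, the relays of a chain receive
\begin{align*}
Z_1&=\sqrt\Gamma\,X+\zeta_1,\\
Z_2&=\sqrt{99}\,X_1+\zeta_2,\\
Z_3&=\sqrt{99}\,X_2+\sqrt b\,X+\zeta_3,\\
Z_4&=\sqrt{99}\,X_3+\zeta_4,
\end{align*}
and the destination receives $Y=\sqrt\Gamma\sum X_4+\zeta$, where the sum is over all chains and $\Gamma$ is large. In state $0$, all gains leaving the source vanish, except that the last relay of one chain hears it at SNR $t_0=e^{6mC}-1$. The other gains are unchanged.

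\vspace{1mm}\noindent\textit{Informed source:}
In state $0$, decode-and-forward through that relay achieves $R$ if $\Gamma\ge t_0$. In state $1$, the source sends the message to the first relays in a fraction $\alpha$ of the time and then stays silent. The chains carry equal shares by decode-and-forward over links of capacity $C$. The last relays deliver their shares in turn during a final fraction $\alpha$. This succeeds if $(1-2\alpha)6mC>R$ and $\alpha\ln(1+\Gamma)>R$. Taking $\alpha$ small and then $\Gamma$ large gives $\ei(R)=0$.

\vspace{1mm}\noindent\textit{Oblivious source:}
Let $T=O_{100b_m}$ be an auxiliary observation of the source codeword. The following lemma holds for arbitrary relay functions, including attempts to cancel the source signal.

\begin{lemma}\label{lem3}
In state $1$, let $V$ be the sequence received by the last relay of a chain with parameter $b$. Define $\ell$ by $I(W;V|T)=n(C-\ell)$. Then
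\[
3\ell\ge F(3b)-F(2b)-0.02 .
\]
\end{lemma}
\begin{IEEEproof}
Let $U$ and $Z$ be the sequences received by the second and third relays. Then $Z=A+\sqrt bX+\zeta_3$, where $A$ is a function of $U$ and $\|A\|^2\le99n$. The links into the second and fourth relays give $I(W;U)\le nC$ and $I(Z;V)\le nC$. Put $\gamma=I(U;T)/n$ and $\phi=F(3b)-F(2b)$.

First, $I(W;U|T)=I(W;U)-I(T;U)\le n(C-\gamma)$. Given $U$, the term $A$ is known, and $T$ determines $\sqrt bX$ up to noise of variance at most $0.01$. Thus $I(W;Z|U,T)\le0.01n$. Since $I(W;V|T)\le I(W;U,Z|T)$,
\begin{equation}
\gamma\le\ell+0.01 .
\label{gamma}
\end{equation}

Next, split $\zeta_3=\zeta'+\zeta''$ into independent halves of variance $1/2$, and let $S=A+\sqrt bX+\zeta'$, so that $Z=S+\zeta''$. Let $O=O_b$. The strong entropy power inequality \cite[Theorem 2]{Courtade} applies whenever $\zeta''$ is Gaussian and independent of $(S,O)$, and $(S,O)\to Z\to V$ is a Markov chain. In $\mathbb{C}^n$ it reads
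\begin{multline}
e^{[h(Z|O)-I(S;V|O)]/n}\\ \ge e^{[h(S|O)-I(Z;V|O)]/n}+e^{h(\zeta'')/n}.
\label{sepi}
\end{multline}
We bound its terms. We have $e^{h(\zeta'')/n}=\pi e/2$ and $I(Z;V|O)\le I(Z;V)\le nC$. Since $O$ is stochastically degraded with respect to $T$,
\begin{align*}
I(S;V|O)&\ge I(W;V|O)=I(W;V)-I(O;V)\\
&\ge I(W;V)-I(T;V)=n(C-\ell).
\end{align*}
The difference $Z-O$ is $A$ plus independent noise of variance $2$, so $h(Z|O)\le n\ln(101\pi e)$. Finally, as $\zeta''$ is independent of $(O,U)$,
\begin{align*}
h(Z|O)&-h(S|O)=I(\zeta'';Z|O)\le I(\zeta'';Z|O,U)\\
&=h(\sqrt bX+\zeta_3|O,U)-h(\sqrt bX+\zeta'|O,U)\\
&=n\ln2+I(X;O_{2b}|U)-I(X;O_{3b}|U)\\
&\le n(\ln2-\phi+\gamma).
\end{align*}
The third line combines each of the two observations with $O$. The last uses $I(U;O_{3b})\le I(U;T)$.

Multiply \eqref{sepi} by $e^{C-h(Z|O)/n}$ and insert these bounds:
\[
e^{\ell}\ge\frac12e^{\phi-\gamma}+\frac12\cdot\frac{100}{101}\ge\Big(\frac{100}{101}\,e^{\phi-\gamma}\Big)^{1/2}.
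\]
Hence $2\ell\ge\phi-\gamma-0.01$, and \eqref{gamma} completes the proof.
\end{IEEEproof}

\vspace{1mm}
Suppose now that $\bar\epsilon(r)=0$, and take any $\Delta>6mC-r$. By Fano's inequality, some oblivious code has $I(W;Y^n)\ge n(6mC-\Delta)$ in both states.

State $0$ gives $e^{F(t_0)}\ge e^{-\Delta}(1+t_0)$, and in particular $\Delta\ge0$. By \eqref{epi} with constant $U$, for $t\le t_0$,
\[
e^{F(t)}\ge1-\frac t{t_0}+\frac t{t_0}e^{F(t_0)}\ge e^{-\Delta}(1+t).
\]
Since $3b_j=2b_{j+1}$, $2b_1=3$ and $3b_m\le t_0$, it follows that
\begin{align}
\sum_{j=1}^m\big[F(3b_j)-F(2b_j)\big]&=F(3b_m)-F(3)\nonumber\\
&\ge m\ln\tfrac32-\ln\tfrac43-\Delta .
\label{flat}
\end{align}

In state $1$, $Y^n$ is generated from the sequences $V$ of the $6m$ chains, and these are independent given $(W,T)$. Therefore
\begin{align*}
6mC-\Delta&\le\tfrac1nI(W;T)+\tfrac1n\sum_{\text{chains}}I(W;V|T)\\
&\le m\ln\tfrac32+\ln101+6mC-\sum_{\text{chains}}\ell .
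\end{align*}
By Lemma~\ref{lem3} and \eqref{flat},
\[
\sum_{\text{chains}}\ell\ge2\big(m\ln\tfrac32-\ln\tfrac43-\Delta\big)-0.04m .
\]
Combining the last two displays,
\[
3\Delta\ge m\big(\ln\tfrac32-0.04\big)-2\ln\tfrac43-\ln101\ge0.36m-5.2 .
\]
Thus $\Delta\ge N/200-1.74$. Letting $\Delta$ decrease to $6mC-r=R+1-r$ gives $r\le R-N/200+2.74$. This proves Theorem~\ref{thm3}.

\end{document}
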